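# Error-Driven Sequential Editing with Per-Layer Gram Matrices: Worst-Case Divergence and Its Exact Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

*Locate-Then-Edit* methods usually spread an edit over several layers. A common sequential design measures the error of the current model and lets each layer correct a share of it, using the Gram matrix of that layer's past keys. With one layer, this is the **batch-equivalent** editor of Liu et al. Its weights stay bounded if keys and residuals are bounded and the Gram matrix grows linearly in every direction. We show that this guarantee fails as soon as a second layer shares the error, even in an additive model with fixed keys and fixed targets. Consider $L\ge2$ layers of width $d\ge2$ and any deterministic rule that chooses the shares in a fixed interval $[\eta_0,1]$ with $\eta_0>0$. For every $\varepsilon>0$, we construct a stream on which the weight perturbation exceeds $t^{Ld/4-1/2-\varepsilon}$ at infinitely many times $t$. The stream satisfies the same assumptions, with constants depending on $\varepsilon$, and a perturbation of norm one fits all its edits exactly. **The exponent is optimal**: equal shares in $[1/4,1]$ give $O(t^{Ld/4-1/2})$. We also determine the optimal exponent for unequal widths. The hard streams are non-stationary. With constant shares, the weights stay bounded whenever the empirical second moment of the keys has a positive definite limit.

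## 1 Introduction

Sequential knowledge editing applies a long stream of factual updates to one model, and its failures are accompanied by rapid growth of the edited weights. Liu et al. [1] organize locate-then-edit (LTE) methods by their worst-case growth. Under boundedness and invertibility assumptions, they obtain a linear bound for history-agnostic editing, a logarithmic bound for history-regularized editing, and a time-invariant bound for batch-equivalent editing.

Their equivalence covers one layer, or several layers with independent objectives. Widely used editors work differently. MEMIT [2] measures the error at the last edited layer and divides it among the layers. AlphaEdit [3] combines this procedure with a cached Gram matrix for each layer. The layers then interact in two ways: they change each other's keys, and they respond to a shared error. The first interaction is nonlinear and looks like the main obstacle. The second looks harmless, because with one layer it is exactly the feedback that produces batch equivalence.

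This suggests two questions. (1) If keys and targets never change, does the time-invariant bound extend to layers that share an error? (2) If not, how much stability can be recovered by dividing the error differently, or by letting groups of layers share a Gram matrix?

We answer both in an additive model with fixed keys, under the assumptions of [1]. The bound does not extend, and the best growth exponent is proportional to the total number of key coordinates. For $L\ge2$ layers of width $d\ge2$, the picture is as follows.

| Editor | Worst-case growth of the perturbation |
|---|---|
| One joint Gram matrix, or independent objectives [1] | bounded |
| Per-layer Gram matrices and shared error, best shares | exponent exactly $Ld/4-1/2$ |
| The same with any deterministic shares in $[\eta_0,1]$, including MEMIT's | exponent between $Ld/4-1/2$ and $Ld/2-1/2$ |

The mechanism is cancellation. Suppose the errors of two layers cancel on an edit. No weight changes, but both Gram matrices record the key, so both layers become harder to correct in those directions. A later edit pairs one of these directions with a less protected one, and the editor compensates there with a much larger weight. Repeating this around a cycle of coordinates multiplies the error at every stage.

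## 2 Related Work

### 2.1 Stability of Locate-Then-Edit Editing

The closest work is [1], whose assumptions and worst-case viewpoint we adopt. SimIE [4] and RLSEdit [5] also derive recursions that track a batch solution for a single linear map. BetaEdit [6] compares the perturbations of history-aware and history-agnostic updates. Norm Anchors [7] derives exponential growth from empirical relations under which target values grow with the weights. Our targets are fixed and bounded, so the mechanism here is different. Weaknesses of MEMIT's division of the error are studied in [8, 9]. Our lower bound holds for every division in the class of Section 4.

### 2.2 Recursive Least Squares

The single-layer editor is classical recursive least squares. Our editors are block-diagonal approximations of it, and close relatives of the decoupled extended Kalman filter [10], for which [11] gives sufficient stability conditions. We know of no earlier matching bounds on their growth. That a changing metric can destabilize individually stable steps is familiar from switched systems [12] and adaptive gradient methods [13]. Our upper bounds use the standard log-determinant argument [14], and Proposition 6.2 uses Ljung's averaging method [15].

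## 3 Background

**Knowledge Representation.** Layer $l\in\{1,\dots,L\}$ has width $d_l$, and $N=\sum_l d_l$. Edit $s$ consists of keys $k_s^l\in\mathbb R^{d_l}$ and a residual $r_s$, which is the target minus the output of the *original* model. Perturbing layer $l$ by $\Delta^l$ changes the output by $\Delta^lk_s^l$. We write $k_s\in\mathbb R^N$ for the concatenated key and $\Delta=[\Delta^1,\dots,\Delta^L]$. The edit then asks for $\Delta k_s=r_s$.

**Gram Matrices.** The joint and per-layer Gram matrices are
$$
J_s=\lambda I+\sum_{i\le s}k_ik_i^\top,\qquad A_s^l=\lambda I+\sum_{i\le s}k_i^lk_i^{l\top},\qquad\lambda>0 .
$$
The term $\lambda I$ represents the pretrained keys. Any positive definite pretrained covariance reduces to this case by a linear change of coordinates in each layer, which leaves growth exponents unchanged. AlphaEdit has this form on its projected keys.

**Batch-Equivalent Editing.** Applied to the concatenated keys, the editor of [1] is
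$$
\Delta_s=\Delta_{s-1}+(r_s-\Delta_{s-1}k_s)\,k_s^\top J_s^{-1},\qquad\Delta_0=0 .
\tag{1}
$$
It produces the batch solution $\Delta_t=RK^\top J_t^{-1}$, where the columns of $R$ and $K$ are the first $t$ residuals and keys.

## 4 Layerwise Editing

### 4.1 Problem Formulation

A layerwise editor keeps the error term of Eq. (1), but stores only the diagonal blocks of $J_s$.

**Definition 4.1 (Layerwise Editor).** A layerwise editor starts from $\Delta_0=0$ and applies
$$
\Delta_s^l=\Delta_{s-1}^l+\eta_{l,s}\,(r_s-\Delta_{s-1}k_s)\,k_s^{l\top}(A_s^l)^{-1},\qquad l=1,\dots,L .
\tag{2}
$$
The *gains* $\eta_{l,s}$ lie in $[\eta_0,1]$ for some fixed $\eta_0>0$. They may be arbitrary deterministic functions of the history and the current edit.

### 4.2 Constant-Gain Editors

Fix nominal gains $\bar\eta_l\in(0,1]$, and let $h_{l,s}=k_s^{l\top}(A_s^l)^{-1}k_s^l$. Updating all layers at once gives $\eta_{l,s}=\bar\eta_l$. Updating them in order, and measuring the error again after each layer, gives
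$$
\eta_{l,s}=\bar\eta_l\prod_{j<l}(1-\bar\eta_jh_{j,s}).
\tag{3}
$$
We call both versions *constant-gain editors*. For keys of norm at most one, $h_{j,s}\le1/(1+\lambda)$, so both satisfy Definition 4.1.

MEMIT's schedule is Eq. (3) with $\bar\eta_l=1/(L-l+1)$. Since $1-\bar\eta_jh_{j,s}\ge(L-j)/(L-j+1)$, the product telescopes, and we may take $\eta_0=1/L$.

## 5 Stability Analysis

We use the conditions of [1], with invertibility in the form used in its proofs.

**Assumption 5.1 (Boundedness and Invertibility).** There is $\alpha>0$ such that, for all $s\ge1$:

1. $\|k_s\|_2\le1$ and $\|r_s\|_2\le1$;
2. $J_s\succeq\alpha sI$.

Condition 2 implies $A_s^l\succeq\alpha sI$ for every layer, which is all that our upper bounds for layerwise editors use. Our lower bound meets the stronger joint condition. Taking traces shows that an infinite stream must have $\alpha\le1/N$.

Under Assumption 5.1, the joint editor (1) satisfies $\|\Delta_t\|_F\le\|R\|_F\|J_t^{-1}\|_2^{1/2}\le\alpha^{-1/2}$. If $r_s=\Delta^*k_s$ for all $s$, it also converges:
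$$
\|\Delta_t-\Delta^*\|_F=\lambda\|\Delta^*J_t^{-1}\|_F\le\frac{\lambda\|\Delta^*\|_F}{\alpha t}.
\tag{4}
$$

**Definition 5.1 (Growth Exponent).** The growth exponent $\theta(\mathcal E)$ of an editor $\mathcal E$ is the supremum of
$$
\limsup_{t\to\infty}\frac{\log(1+\|\Delta_t\|_F)}{\log t}
$$
over all infinite streams that satisfy Assumption 5.1 for some $\alpha>0$.

From now on, $L\ge2$ and $N\ge3$. Put
$$
d_{\max}=\max_l d_l,\qquad\nu=\min\{N/2,\;N-d_{\max}\}.
$$
For equal widths, $\nu=Ld/2$.

**Theorem 5.1 (Lower Bound).** *Suppose $\nu>1$. Fix a layerwise editor with gains in $[\eta_0,1]$ and an even integer $\kappa\ge4$. Set*
$$
c=\frac{\eta_0^2}{50},\qquad\alpha=\frac{\min\{1,\lambda\}}{14N\kappa^2},\qquad\theta_\kappa=\frac{\nu-1}{2}-\frac{\nu\log(1/c)}{\log\kappa}.
$$
*There are a matrix $\Delta^*$ with $\|\Delta^*\|_F=1$, a stream with $r_s=\Delta^*k_s$ that satisfies Assumption 5.1 with this $\alpha$, and times $t_1<t_2<\cdots$ such that*
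$$
t_j\le7N\max\{1,\lambda\}\,\kappa^{2j},\qquad\|\Delta_{t_j}-\Delta^*\|_F\ge\kappa^{2j\theta_\kappa}.
$$
*If $2\nu$ is even, all keys can be taken entrywise nonnegative.*

**Theorem 5.2 (Upper Bounds).** *Under Assumption 5.1, $\|\Delta_t\|_F\le Ct^{a-1/2}$, where $C$ does not depend on $t$ or on the stream, and:*

1. *$a=N/2$ for every layerwise editor;*
2. *$a=N/4$ for a constant-gain editor whose nominal gains all equal some $\eta\in[1/4,1]$;*
3. *$a=(1+2\varepsilon)(N-d_{\max})/2$ for a constant-gain editor with nominal gain $1$ on one widest layer and $\varepsilon\in(0,1]$ on the others.*

The proofs are in Appendices A and B. Letting $\kappa\to\infty$ in the first theorem and $\varepsilon\to0$ in the second gives the optimal exponent. When $\nu=1$, the required lower bound is just $\theta\ge0$.

**Corollary 5.3 (Optimal Exponent).** *Over all layerwise editors,*
$$
\inf_{\mathcal E}\theta(\mathcal E)=\frac{\nu-1}{2}.
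$$
*If $d_{\max}\le N/2$, equal gains in $[1/4,1]$ attain the infimum, which is then $N/4-1/2$.*

**Grouping Layers.** A group of layers that shares one Gram matrix and one gain acts as a single wider layer. If layers of width $d$ form two or more such groups, then $\nu\ge d$, and the exponent is at least $(d-1)/2$. For $d\ge2$, the only grouping that can be bounded is therefore the single group, whose Gram matrix has $L^2d^2$ entries instead of $Ld^2$.

**Well-Conditioned Streams Suffice.** Take $\kappa$ to be the smallest even integer above $c^{-4}$. Then $\theta_\kappa\ge\nu/4-1/2$, and $\alpha$ is within a constant factor of the largest possible value $1/N$. The error already reaches $\kappa^{\nu/2-1}$ within $O(N)$ edits. These constants depend only on $\eta_0$ and $\lambda$.

**The Outputs Diverge Too.** On the streams of Theorem 5.1,
$$
\frac1t\sum_{s\le t}\|\Delta_tk_s-r_s\|_2^2\ge\Big(\alpha-\frac\lambda t\Big)\|\Delta_t-\Delta^*\|_F^2 .
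$$
Leaving the model unedited has mean squared error at most $1$, and the joint editor converges by Eq. (4).

These results do not contradict the logarithmic bound of [1] for history-regularized editing. That bound assumes that the vector written at each step is bounded. In Eq. (2), this vector is $r_s-\Delta_{s-1}k_s$, and Theorem 5.1 shows that it need not stay bounded when $r_s$ does.

## 6 Examples

### 6.1 Exponential Growth in Fewer Than $Ld$ Edits

The constants in Theorem 5.1 are large. When the regularizer is small relative to the keys, a much shorter example exists.

**Proposition 6.1.** *Let all layers have width $d$, and let $\lambda\le1$. There are $Ld-1$ edits with nonnegative keys, all fitted by one $\Delta^*$ of norm one and satisfying Assumption 5.1 with $\alpha=\lambda/N$, after which every layerwise editor has*
$$
\|\Delta\|_F\ge\Big(\frac{\eta_0}{3\sqrt\lambda}\Big)^{Ld-1}.
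$$

*Proof.* Number the coordinates so that consecutive ones lie in different layers. Let $\Delta^*$ have a single entry $1$, in position $(1,1)$. Use $k_i=(e_i+\sqrt\lambda\,e_{i+1})/\sqrt2$ and $r_i=\Delta^*k_i$ for $i<N$. The per-layer Gram matrices stay diagonal.

Let $u$ be the first row of $\Delta-\Delta^*$, so that initially $u=-e_1$. Before edit $i$, coordinate $i+1$ is untouched. The edit raises its Gram entry to $3\lambda/2$ and sets $u_{i+1}=-\eta u_i/(3\sqrt\lambda)$ for some $\eta\ge\eta_0$. Induction gives the bound. Finally, $J_s\succeq\lambda I\succeq(\lambda/N)sI$ for $s\le N$. ∎

With MEMIT's schedule and $\lambda\le1/(36L^2)$, the newest weight at least doubles at every edit.

### 6.2 Realization in a Residual Network

Let the hidden state be $(k^1,\dots,k^L,o)$ with $o$ scalar. Layer $l$ adds $W^l\,\mathrm{ReLU}(k^l)$ to this state, and initially $W^l=0$. If edits only request changes in $o$, updates only affect the row that writes to $o$, so keys never change. For nonnegative keys, this network is exactly the model of Section 3. Hence Proposition 6.1 holds for a residual ReLU network, and so does Theorem 5.1 when $2\nu$ is even.

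### 6.3 Role of Post-Hoc Regularization

In both constructions, each layer's update has at most one nonzero entry. Suppose a deterministic regularizer multiplies every such matrix by a factor in $[\zeta,1]$, with $\zeta>0$. Both lower bounds then hold for the regularized editor, with $\zeta\eta_0$ in place of $\eta_0$. This covers uniform shrinkage, magnitude pruning that keeps the largest entry, and singular value truncation that keeps the top component. It does not cover clipping or subspace projection.

### 6.4 Role of Stationarity

The hard streams keep changing which coordinates they emphasize. For constant gains, some non-stationarity is necessary.

**Proposition 6.2.** *Suppose keys and residuals are bounded and $J_t/t\to\Sigma\succ0$. Then every constant-gain editor has $\sup_t\|\Delta_t\|_F<\infty$.*

The proof is in Appendix C. The hypothesis holds almost surely for bounded i.i.d. edits whose keys have a positive definite second moment. Thus layerwise editing with constant gains needs a stronger assumption than batch-equivalent editing, for which linear growth of the Gram matrix is enough.

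## 7 Conclusion and Limitations

The time-invariant bound for batch-equivalent editing does not extend to layers that share an error but keep separate Gram matrices. Under the same assumptions, $L\ge2$ layers of width $d\ge2$ have optimal growth exponent $Ld/4-1/2$, even without key drift. Boundedness is recovered by a joint Gram matrix or independent objectives, or by constant gains on a stream whose second moment converges to a positive definite limit.

Our results are worst-case and we report no experiments, so we do not claim that this mechanism causes the collapses observed on benchmarks. The hard keys are sparse and vanish in most layers, and the stream of Theorem 5.1 is tailored to a deterministic editor. Gains that vanish or exceed one are outside Definition 4.1. For MEMIT's particular schedule, we determine the exponent only up to a factor of about two.

## Appendix A: Derivation of the Lower Bound

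We take $r_s=\Delta^*k_s$, where $\Delta^*$ has a single nonzero entry, equal to $1$ and lying in its first row. The other rows of $\Delta_s$ stay zero. Let $u\in\mathbb R^N$ be the first row of $\Delta_s-\Delta^*$.

Every key will have at most one nonzero coordinate in each layer, so all the $A_s^l$ stay diagonal. Call the diagonal entry $\mu_a$ the *level* of coordinate $a$. By Eq. (2), a key $k$ acts as
$$
\mu_a\leftarrow\mu_a+k_a^2,\qquad u_a\leftarrow u_a-\eta_a\,\frac{(u^\top k)\,k_a}{\mu_a}.
\tag{5}
$$
The second formula uses the old $u$ and the new level, and $\eta_a\in[\eta_0,1]$ is the current gain of the layer containing $a$. Coordinates with $k_a=0$ do not change. Since the editor is deterministic, we may simulate it when choosing the next key.

Define the *magnitude* of coordinate $a$ as $\sqrt{\mu_a}\,|u_a|$.

### A.1 Amplification on Two Coordinates

**Lemma A.1.** *Let $a,b$ lie in different layers, with levels $\mu_a,\mu_b$, and let $X>0$ be the larger of their magnitudes. Put $n=\lceil\mu_a+\mu_b\rceil+1$. There is a sequence of at most $2\kappa n$ keys, supported on $\{a,b\}$ and of norm at most one, such that:*

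1. *the final levels are exactly $\kappa\mu_a$ and $\kappa\mu_b$;*
2. *both final magnitudes are at least $c\sqrt\kappa\,X$;*
3. *the joint Gram matrix increases by at least $\frac\kappa2(\mu_ae_ae_a^\top+\mu_be_be_b^\top)$.*

*Any signs $\sigma_a,\sigma_b\in\{\pm1\}$ with $\sigma_au_a\ge0$ and $\sigma_bu_b\ge0$ may be fixed in advance, and these inequalities are preserved. If $\sigma_a=-\sigma_b$, the keys can be taken nonnegative.*

*Proof.*

**Step 1: Normalization.** In this proof, $\mu_a$ and $\mu_b$ denote the initial levels. Write the current levels as $\rho_a\mu_a$ and $\rho_b\mu_b$, and set
$$
y_a=\sigma_a\sqrt{\mu_a}\,u_a,\qquad y_b=\sigma_b\sqrt{\mu_b}\,u_b .
$$
By symmetry, assume that initially $X=y_a\ge y_b\ge0$. For a *pattern* $(z_a,z_b)\in[0,1]^2$, use the key
$$
k=\sigma_az_a\sqrt{\mu_a/n}\;e_a-\sigma_bz_b\sqrt{\mu_b/n}\;e_b .
$$
Its norm is at most one. If $\sigma_a=-\sigma_b$, then $k$ or $-k$ is nonnegative, and Eq. (5) has the same form for both.

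Put $g=z_ay_a-z_by_b$. By Eq. (5), the key increases $\rho_a$ by $z_a^2/n$ and $\rho_b$ by $z_b^2/n$, and then
$$
y_a\leftarrow y_a-\frac{\eta_az_ag}{n\rho_a},\qquad y_b\leftarrow y_b+\frac{\eta_bz_bg}{n\rho_b}.
\tag{6}
$$

**Step 2: Balancing the two errors.** Apply the pattern $(1,1)$ exactly $n$ times. During this step $\rho_a,\rho_b\in[1,2]$, and both end at $2$. Each edit multiplies $g=y_a-y_b$ by
$$
1-\frac{\eta_a/\rho_a+\eta_b/\rho_b}{n}\in[0,1],
$$
where we used $n\ge2$. Hence $g$ is nonnegative and nonincreasing, and $0\le y_b\le y_a\le X$ throughout.

Let $\Gamma$ be the average of the $n$ values of $g$ used in Eq. (6). At the end of the step,
$$
y_b\ge\frac{\eta_0\Gamma}{2},\qquad y_a\ge X-\Gamma,\qquad\Gamma\ge y_a-y_b .
$$
Therefore $X\le2\Gamma+y_b\le(4/\eta_0+1)\,y_b$. Thus $y_b\ge\eta_0X/5$, and $\tau:=y_b/y_a\in[\eta_0/5,1]$.

**Step 3: Raising the levels under cancellation.** Apply the pattern $(\tau,1)$ exactly $(\kappa/2-2)n$ times. Here $g=0$, so $y_a$ and $y_b$ do not change, whatever the gains are. Afterwards,
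$$
\rho_b=\frac\kappa2,\qquad\rho_a=2+\tau^2\Big(\frac\kappa2-2\Big)\in\Big[\frac{\tau^2\kappa}{2},\frac\kappa2\Big].
$$

**Step 4: Completing the levels.** Let $z^2=1-\rho_a/\kappa$, and apply the pattern $(z,0)$ exactly $\kappa n$ times. This brings $\rho_a$ to $\kappa$. Since $\eta_a\le1$, each edit multiplies $y_a$ by
$$
1-\frac{\eta_az^2}{n\rho_a^{\rm new}}\ge\frac{\rho_a^{\rm old}}{\rho_a^{\rm new}} .
$$
These ratios telescope to at least $\tau^2/2$. Next apply $(0,1)$ exactly $\kappa n/2$ times. This brings $\rho_b$ to $\kappa$ and multiplies $y_b$ by at least $1/2$.

In terms of the values at the end of Step 2, the final $y_a$ is at least $\tau^2y_a/2=\tau y_b/2$, and the final $y_b$ is at least $y_b/2$. Both are at least $\eta_0^2X/50=cX$. The final magnitudes are $\sqrt\kappa$ times these values, which proves claim 2 and the preservation of signs.

The keys of Step 4 each have one nonzero coordinate, and together they raise each of $\rho_a,\rho_b$ by at least $\kappa/2$. This proves claim 3. The total number of edits is $(2\kappa-1)n$. ∎

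### A.2 Proof of Theorem 5.1

**Step 1: A cycle of coordinates.** Let $m=2\nu$. We choose distinct coordinates $a_1,\dots,a_m$ such that cyclically consecutive ones lie in different layers.

If $d_{\max}\le N/2$, join two coordinates whenever their layers differ. This graph has $N\ge3$ vertices and minimum degree at least $N/2$, so it has a Hamiltonian cycle by Dirac's theorem [16]. If $d_{\max}>N/2$, alternate between the $N-d_{\max}$ coordinates outside the widest layer and equally many coordinates inside it.

Place the nonzero entry of $\Delta^*$ in column $a_1$. Initially $u=-e_{a_1}$, and all levels equal $\lambda$.

**Step 2: One round.** A round starts with all levels equal to some $\mu$. For $i=1,\dots,m$, apply Lemma A.1 to $(a_i,a_{i+1})$, where $a_{m+1}=a_1$. Each cycle coordinate occurs in two pairs, so its level ends at $\kappa^2\mu$.

For each coordinate $b$ off the cycle, apply $\lceil\kappa^2\mu\rceil$ copies of the positive multiple of $e_b$ that raises its level to exactly $\kappa^2\mu$. These keys have norm at most one, and they leave $u$ unchanged because $u_b=0$.

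Repeat rounds forever, and let $t_j$ be the time at which round $j$ ends. All levels then equal $\lambda\kappa^{2j}$.

**Step 3: Checking the assumptions.** All keys have norm at most one, and hence so do the residuals.

Put $\bar\lambda=\min\{1,\lambda\}$, and consider a round that starts at level $\mu\ge\lambda$. Each use of the lemma starts from levels at most $\kappa\mu$, so
$$
n\le2\kappa\mu+2\le3\kappa\mu/\bar\lambda .
$$
Each pair, and each coordinate off the cycle, therefore takes at most $6\kappa^2\mu/\bar\lambda$ edits. There are $N$ of these in total. Summing the geometric series over this and all earlier rounds, the round ends by time $7N\kappa^2\mu/\bar\lambda$. This gives the stated bound on $t_j$.

At the start of the round, the joint Gram matrix is at least $(\mu/2)I$. For the first round this is immediate. For later rounds it follows from claim 3, applied to the last pair containing each cycle coordinate, and from the keys used off the cycle. Thus every time $s$ in the round satisfies
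$$
J_s\succeq\frac\mu2I\succeq\frac{\bar\lambda}{14N\kappa^2}\,sI=\alpha sI .
$$

**Step 4: Growth.** The magnitude of $a_1$ starts at $\sqrt\lambda$. After the lemma is applied to $(a_i,a_{i+1})$, the magnitude of $a_{i+1}$ is at least $c\sqrt\kappa$ times the previous magnitude of $a_i$. After $j$ rounds,
$$
\sqrt{\lambda\kappa^{2j}}\;|u_{a_1}|\ge(c\sqrt\kappa)^{2\nu j}\sqrt\lambda .
$$
Consequently,
$$
\|\Delta_{t_j}-\Delta^*\|_F\ge|u_{a_1}|\ge\big(c^{2\nu}\kappa^{\nu-1}\big)^j=\kappa^{2j\theta_\kappa}.
$$

**Step 5: Signs.** If $m$ is even, use $\sigma_{a_i}=(-1)^i$ in every application of the lemma. The conditions $\sigma_{a_i}u_{a_i}\ge0$ hold initially and are preserved. Every pair has opposite signs, so all keys can be taken nonnegative. ∎

## Appendix B: Derivation of the Upper Bounds

We prove Theorem 5.2 for each row $w=(w^1,\dots,w^L)$ of $\Delta$, treating the realized gains as given numbers. Constants $C$ may depend on $\alpha$, $\lambda$, the dimensions and the nominal gains.

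**Step 1: Summing the leverages.** Put
$$
q_{l,s}=k_s^{l\top}(A_{s-1}^l)^{-1}k_s^l\ge h_{l,s},\qquad q_s=\sum_lq_{l,s}.
$$
Assumption 5.1 gives $q_s\le C/s$, so $\sum_sq_s^2\le C$. We also have
$$
\det A_s^l=(1+q_{l,s})\det A_{s-1}^l,\qquad\alpha sI\preceq A_s^l\preceq(\lambda+1)sI .
$$
Using $x\le\log(1+x)+x^2/2$ for $x\ge0$, we obtain, for $1\le s\le t$,
$$
\sum_{j=s+1}^tq_{l,j}\le d_l\log(t/s)+C .
\tag{7}
$$

**Step 2: One update with zero residual.** Choose weights $\omega_l=1$ in cases 1 and 2, and $\omega_l=1/\bar\eta_l$ in case 3. Define
$$
\|w\|_s^2=\sum_l\omega_l\,w^{l\top}A_s^lw^l .
$$
For a vector $w$, put
$$
V=\|w\|_{s-1}^2,\qquad p_l=w^{l\top}k_s^l,\qquad P=\sum_lp_l,\qquad S=\sum_l|p_l| .
$$
Since $\omega_l\ge1$, Cauchy–Schwarz gives $P^2\le S^2\le Vq_s$.

Let $T_sw$ have blocks $w^l-\eta_{l,s}P(A_s^l)^{-1}k_s^l$. Expanding the square,
$$
\|T_sw\|_s^2-V=\sum_l\omega_l\big(p_l^2-2\eta_{l,s}Pp_l\big)+P^2\sum_l\omega_l\eta_{l,s}^2h_{l,s}.
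\tag{8}
$$
The last term is at most $CVq_s^2$. For constant-gain editors, Eq. (3) gives $|\eta_{l,s}-\bar\eta_l|\le q_s$. Replacing $\eta_{l,s}$ by $\bar\eta_l$ in the first sum therefore costs at most another $CVq_s^2$.

**Step 3: Bounding the first sum.** Let $P_+$ and $P_-$ be the sums of the positive and negative parts of the $p_l$. Then $P=P_+-P_-$, $S=P_++P_-$, and $\sum_lp_l^2\le P_+^2+P_-^2$.

*Case 1.* Replacing $w$ by $-w$ if necessary, assume $P\ge0$. Since $\sum_l\eta_{l,s}p_l\ge-P_-$, the first sum in Eq. (8) is at most
$$
P_+^2+P_-^2+2(P_+-P_-)P_-\le S^2\le Vq_s .
$$

*Case 2.* Since $\eta\ge1/4$, the sum is at most
$$
P_+^2+P_-^2-\tfrac12(P_+-P_-)^2=\tfrac12S^2\le\tfrac12Vq_s .
$$

*Case 3.* Let $l^*$ be the layer with nominal gain $1$. Put $S'=\sum_{l\ne l^*}|p_l|$ and $q_s'=\sum_{l\ne l^*}q_{l,s}$. Cauchy–Schwarz gives $S'^2\le\varepsilon Vq_s'$, and $p_{l^*}^2\le2P^2+2S'^2$. The sum equals
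$$
p_{l^*}^2+\frac1\varepsilon\sum_{l\ne l^*}p_l^2-2P^2\le\Big(2+\frac1\varepsilon\Big)S'^2\le(1+2\varepsilon)Vq_s' .
$$

In each case, we multiply these one-step bounds and apply $1+x\le e^x$ and Eq. (7). With $a$ as in the theorem, this gives
$$
\|T_t\cdots T_{s+1}w\|_t\le C(t/s)^a\,\|w\|_s .
\tag{9}
$$

**Step 4: Adding the residuals.** The actual row satisfies $w_s=T_sw_{s-1}+f_s$. The blocks of $f_s$ are $\eta_{l,s}(A_s^l)^{-1}k_s^l$ times one entry of $r_s$, so $\|f_s\|_s\le C\sqrt{q_s}\le Cs^{-1/2}$. Since $w_0=0$, Eq. (9) yields
$$
\|w_t\|_t\le C\sum_{s=1}^ts^{-1/2}(t/s)^a\le Ct^a .
$$
The last inequality uses $a>1/2$, which holds in all three cases because $N\ge3$ and $L\ge2$. Finally, $\|w_t\|_t^2\ge\alpha t\|w_t\|_2^2$. Summing over rows proves the theorem. ∎

## Appendix C: Convergence Analysis for Stationary Streams

We prove Proposition 6.2. Let $A_s$, $H_s$ and $H$ be block diagonal, with blocks $A_s^l$, $\eta_{l,s}I$ and $\bar\eta_lI$ respectively. Let $D$ be the block-diagonal part of $\Sigma$. Then $A_s/s\to D\succ0$, and $H_s\to H$ by Eq. (3). Each row obeys
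$$
w_j=w_{j-1}+(\xi_j-k_j^\top w_{j-1})\,H_jA_j^{-1}k_j ,
$$
where $\xi_j$ is a bounded entry of $r_j$.

Fix $\varepsilon\in(0,1)$, take $s$ large, and let $s'=\lfloor(1+\varepsilon)s\rfloor$. Below, constants do not depend on $\varepsilon$, and $o(1)$ refers to $s\to\infty$.

For $s<j\le s'$, each step has size at most $C(1+\|w_{j-1}\|_2)/s$. Hence
$$
\|w_j-w_s\|_2\le C\varepsilon(1+\|w_s\|_2).
\tag{10}
$$
On the same interval, $sH_jA_j^{-1}=HD^{-1}+O(\varepsilon)+o(1)$. Also $(J_{s'}-J_s)/s\to\varepsilon\Sigma$. Summing the updates gives
$$
\big\|w_{s'}-(I-\varepsilon HD^{-1}\Sigma)\,w_s\big\|_2\le C+\big(C\varepsilon^2+o(1)\big)\|w_s\|_2 .
$$

The matrix $HD^{-1}\Sigma$ is self-adjoint and positive definite for the inner product $x^\top H^{-1}Dy$. Let $\|\cdot\|_*$ be the corresponding norm. For a sufficiently small fixed $\varepsilon$, there is therefore $c'>0$ such that, for all large $s$,
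$$
\|w_{s'}\|_*\le(1-c'\varepsilon)\|w_s\|_*+C .
$$
Iterating bounds $w$ along a geometric sequence of times, and Eq. (10) bounds it between them. ∎
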